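\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\real}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}
\title{Data-based global practical stabilization of unknown bilinear systems:\\
the critical overshoot exponent is one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Data-based designs for bilinear systems usually certify a bounded basin of attraction, even for plants that could be stabilized globally if their matrices were known. We ask when this gap can be closed by learning in closed loop, in discrete time, from exact state measurements and under bounded process disturbances. The answer depends on the overshoot that is achievable with the model. If the state can be made to decay exponentially, robustly to disturbances and with an overshoot linear in the initial condition, the gap can always be closed. A single controller, which knows no bound on the matrices or on the disturbance, steers every such plant from every initial condition to a ball whose radius is proportional to the larger of the disturbance level and a design tolerance. These two quantities have to be small only if the model-based controller needs small disturbances. This also holds for input-affine plants with known semialgebraic basis functions and linearly bounded drift. The result is sharp. For every $\gamma>1$ we construct single-input bilinear plants, of a dimension depending on $\gamma$, whose model-based overshoot has exponent $\gamma$, and such that each controller fails to keep the state globally bounded for almost all of them, however small the uncertainty and the disturbance bound are.
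\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Direct data-driven control replaces the model of a plant with measurements of it. For linear plants, sufficiently rich data yield a feedback that is stabilizing from all initial conditions \cite{depersis}, just as the model would. Bisoffi, De Persis and Tesi \cite{bisoffi} carried this approach over to discrete-time bilinear systems, as a first step towards input-affine ones. From an offline experiment and a norm bound on the bilinear term, they obtain a linear feedback and an ellipsoid inside its basin of attraction, and they compare this ellipsoid with a model-based one. Later designs allow for noisy data and nonlinear feedback, see \cite{setpoint} and the tutorial \cite{sattar}.

Such guarantees are typically regional, and for a simple reason. The feedback $u=-2x$ is deadbeat for $x^+=2x+u$, but an overlooked term $Dxu$ turns the closed loop into $x^+=-2Dx^2$, whose basin is bounded for every $D\neq0$. Noisy data cannot exclude a small $D$. One may hope that a controller that keeps learning while it acts does better. This leads to the general form of the comparison made in \cite{bisoffi}: \emph{if a bilinear plant can be stabilized globally with its model, can it be stabilized globally without it?}

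Adaptive control answers this question for other classes of plants. For unknown linear systems the answer is positive \cite{martensson,chenhazan}. For the scalar system $y^+=\theta y^b+u+w$, Guo \cite{guo} showed that it is positive exactly when $b<4$. With several unknown parameters, the admissible growth rates are given by a polynomial criterion \cite{xieguo99,lixieguo}, recently extended to an unknown input gain \cite{liu}. In these impossibility results the obstacle is a superlinear drift, which the controller cannot switch off. A bilinear plant has no such drift, since it is linear for $u=0$.

Two positive results are closest to ours. Xie and Guo \cite{xieguo98} allow an input gain of arbitrary growth in a class of scalar stochastic input-output models, in which the input acts directly on the next output. Ho et al.\ \cite{ho} treat general nonlinear plants by running a model-based controller for a model consistent with the data. They assume that this controller tolerates a fixed error in the parameters, and the example above shows that a good model-based controller for a bilinear plant need not do so globally.

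In this paper we show that the decisive quantity is the overshoot. Suppose that, with the model, one can achieve
\[
|x(t)|\le c\rho^t\max\{|x(0)|,|x(0)|^\gamma\}+c\|w\|,\qquad \rho<1,
\]
for all disturbances $w$ up to some level. Our contribution consists of two matching results.
\begin{itemize}
\item For $\gamma=1$ the model is not needed (Theorem~\ref{thm:pos}). One controller achieves global practical stabilization of all such plants. The tolerated disturbance level, if finite, is reduced by a factor that depends on the plant. We assume no matching condition, relative degree, persistency of excitation, robustness to parameter errors or prior bound. The result extends to input-affine plants with known semialgebraic basis functions and linearly bounded drift.
\item For every $\gamma>1$ the model can be indispensable (Theorem~\ref{thm:neg}). In a dimension that depends on $\gamma$, this happens with a scalar input, known $A$ and $B$, and $D$ known up to an arbitrarily small error. The basin that any controller can guarantee against worst-case disturbances is then bounded.
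\end{itemize}
Both results concern the information available to a controller, and we make no claim of computational efficiency.

The first proof uses three known devices: the selection of consistent models \cite{ho}, the determinant-increasing exchange step of barycentric spanners \cite{awerbuch}, and a search through a list of hypotheses \cite{martensson}. To these we add a rule that shrinks an input until its effect can just be predicted from the data. Each time the rule acts, the state grows by a fixed factor, whereas a determinant of data grows by a factor that we are free to choose. In the second proof the disturbance hides the parameters, as in \cite{lixieguo}. The new element there is a plant, built from the classical Hurwitz--Radon matrices, in which every large input inflates the state that it is meant to cancel.

\textbf{Structure.} Section~\ref{sec:problem} states the problem. Section~\ref{sec:pos} constructs the data-based controller for $\gamma=1$. Section~\ref{sec:neg} gives the example for $\gamma>1$ and compares its model-based solution with all data-based ones.

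\textbf{Notation.} The symbols $|\cdot|$ and $|\cdot|_\infty$ denote the Euclidean and maximum norms, and $|\mathcal I|$ is the length of an interval $\mathcal I$. The spectral norm of a matrix $\Theta$ is $\|\Theta\|$. For a sequence $w$, we let $\|w\|:=\sup_t|w(t)|$. We write $\log^+a:=\log\max\{a,1\}$. A number is called dyadic if it equals $2^i$ for some $i\in\mathbb Z$.

\section{System description and problem formulation}
\label{sec:problem}

We study the bilinear system
\begin{equation}
\label{bil}
x^+=Ax+Bu+D(u\otimes x)+w
\end{equation}
with measured state $x\in\real^n$, input $u\in\real^m$ and an unmeasured bounded disturbance $w$. It is the special case $\Theta=[A\ B\ D]$, $\phi(x,u)=(x,u,u\otimes x)$ of
\begin{equation}
\label{sys}
x^+=\Theta\,\phi(x,u)+w,
\end{equation}
where $\Theta\in\real^{n\times N}$ is unknown and the regressor $\phi\colon\real^n\times\real^m\to\real^N$ is known. We use only the next properties of $\phi$.

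\begin{assumption}
\label{ass}
The map $\phi$ is continuous, semialgebraic and affine in $u$, and $|\phi(x,0)|\le|x|$ for all $x$.
\end{assumption}

Besides \eqref{bil}, this allows, for instance, polynomial input gains and saturations in the drift.

A \emph{controller} is any sequence of maps $(x(0),\dots,x(t))\mapsto u(t)$. Thus it may be nonlinear, time-varying and adaptive, and it may have been tuned on offline data. The next definition describes what is achievable when $\Theta$ is known.

\begin{definition}
\label{def}
Let $\gamma\ge1$ and $\varepsilon_0\in(0,\infty]$. The plant $\Theta$ has \emph{overshoot exponent $\gamma$ with margin $\varepsilon_0$} if there are a controller and constants $c\ge1$, $\rho\in(0,1)$ such that
\begin{equation}
\label{iss}
|x(t)|\le c\rho^t\max\{|x(0)|,|x(0)|^\gamma\}+c\|w\|
\end{equation}
for all $t\ge0$, all $x(0)\in\real^n$ and all bounded $w$ with $\|w\|\le\varepsilon_0$.
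\end{definition}

For $\gamma=1$ and $\varepsilon_0=\infty$, this is exponential input-to-state stabilizability. The controller in Definition~\ref{def} may depend on $\Theta$ in an arbitrarily fragile way.

\begin{problem}
\label{prob}
Find the values of $\gamma$ for which a single controller, independent of $\Theta$, steers every plant with overshoot exponent $\gamma$ from every initial condition to a small neighborhood of the origin, for all sufficiently small disturbances.
\end{problem}

Two remarks delimit the problem.

\begin{remark}
\label{rem:noisefree}
If $w$ is known to be zero, the problem is easy for every $\gamma$. Choose a model $\hat\Theta$ that satisfies Definition~\ref{def} and fits all data, run its controller until a measurement contradicts it, and repeat. A contradiction occurs only at a regressor outside the span of the earlier ones, hence at most $N$ times. After the last one, the state obeys \eqref{iss} and converges to zero.
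\end{remark}

\begin{remark}
\label{rem:drift}
The linear bound on $\phi(x,0)$ cannot be replaced by a power $b>1$. Scalar plants with an additive input and a drift made of sufficiently many powers close to $b$ violate the criterion of \cite{xieguo99,lixieguo}, although they admit a deadbeat model-based controller.
\end{remark}

\section{Data-based solution with global guarantees}
\label{sec:pos}

In this section we solve Problem~\ref{prob} for $\gamma=1$, under Assumption~\ref{ass}. We first put the model-based controller in a normal form, whose constants are summarized by an integer $j$. We then design a data-based scheme for given $j$ and a given disturbance bound. Finally, we dispense with both.

We need the Tarski--Seidenberg principle, by which a function defined by a first-order formula in semialgebraic data is semialgebraic, and the next fact.

\begin{fact}[{\cite[Prop.~2.6.1]{bcr}}]
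\label{fact}
If $M\colon(0,\infty)\to\real$ is semialgebraic, there is an integer $i$ such that $|M(R)|\le R^i$ for all sufficiently large $R$.
\end{fact}

Let $j\ge2$ be an integer and $d>0$. An \emph{$R$-plan} for $\Theta$ is a finite list of feedback maps $\kappa_0,\dots,\kappa_{\tau-1}$, $\tau\ge1$, such that all solutions of \eqref{sys} with $u(t)=\kappa_t(x(t))$, $|x(0)|\le R$ and $\|w\|\le d$ satisfy
\begin{equation}
\label{plan}
|x(t)|\le jR,\quad |\phi(x(t),u(t))|\le(R+1/R)^j\quad\text{for }t<\tau,\qquad |x(\tau)|\le R/2.
\end{equation}
We let $\mathcal P_j(d)$ be the set of all $\Theta$ with $\|\Theta\|\le j$ that have an $R$-plan for every dyadic $R\ge jd$. Definition~\ref{def} does not restrict the size of the input. The next lemma shows that the polynomial bound on the regressor in \eqref{plan} can nevertheless be met.

\begin{lemma}
\label{lem:plan}
If $\Theta$ has overshoot exponent $1$ with margin $\varepsilon_0$, there is $j_*\ge2$ such that $\Theta\in\mathcal P_j(d)$ for all $j\ge j_*$ and all finite $d\in(0,\varepsilon_0]$.
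\end{lemma}

\begin{proof}
Take $\tau$ with $c\rho^\tau\le1/8$, and let $d_R:=\min\{\varepsilon_0,R/(8c)\}$ for $R>0$. For $M\in(0,\infty]$, define $\mathcal W^M_\tau:=\{x:|x|<R/2\}$ and, for $t=\tau-1,\dots,0$,
\[
\mathcal W^M_t:=\bigl\{x:\ |x|<2cR,\ \exists u\ \text{with }|\phi(x,u)|<M\text{ and }\Theta\phi(x,u)+w\in\mathcal W^M_{t+1}\text{ for all }|w|\le d_R\bigr\}.
\]
These sets increase with $M$. Since $\phi$ is continuous and the ball $|w|\le d_R$ is compact, backward induction on $t$ shows that they are open and that $\mathcal W_t^\infty=\bigcup_{M<\infty}\mathcal W_t^M$.

By \eqref{iss}, the model-based solutions with $|x(0)|\le R$ and $\|w\|\le d_R$ satisfy $|x(t)|<2cR$ and $|x(\tau)|\le R/4$. By backward induction, they satisfy $x(t)\in\mathcal W^\infty_t$. Hence the compact ball $|x|\le R$ lies in $\mathcal W_0^\infty$, and so in $\mathcal W_0^M$ for some finite $M$. Let $M(R)$ be the infimum of these $M$.

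The function $M(R)$ is semialgebraic by the Tarski--Seidenberg principle. Apply Fact~\ref{fact} to $M(R)$ and to $M(1/R)$. This leaves out only finitely many dyadic $R$, and $R+1/R\ge2$. Therefore there is an integer $j_*\ge\max\{\|\Theta\|,8c\}$ such that $M(R)<(R+1/R)^{j_*}$ for all dyadic $R$.

Let $j\ge j_*$, $d\le\varepsilon_0$, and let $R\ge jd$ be dyadic. Then $d\le d_R$. With $M=(R+1/R)^j$, we obtain an $R$-plan by letting $\kappa_t(x)$ be an input that certifies $x\in\mathcal W^M_t$, and $\kappa_t(x)=0$ outside this set.
\end{proof}

We now describe the data-based scheme. Its parameters are an integer $j\ge2$ and a guess $\sigma>0$ of the disturbance bound. Set
\begin{equation}
\label{Kd}
K_j:=(4j^2)^{4j^2N},\qquad d=d(j,\sigma):=(2NK_j+1)\sigma,
\end{equation}
and let $\lceil x\rceil_2$ be the least dyadic number that is at least $\max\{|x|,jd\}$.

During a \emph{run} of the scheme, $\mathcal C$ denotes the set of all $\Theta'\in\mathcal P_j(d)$ such that $|x^+-\Theta'\phi(x,u)|\le\sigma$ for every transition observed so far in that run. The run stops as soon as $\mathcal C$ is empty. The scheme stores a matrix $W\in\real^{N\times N}$, initially $W=(\sigma/j)I$, and proceeds as follows.

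\begin{enumerate}
\item Choose any $\hat\Theta\in\mathcal C$.
\item Set $R=\lceil x\rceil_2$ for the current state $x$, and start an $R$-plan for $\hat\Theta$.
\item Let $\bar u$ be the input that the plan prescribes at the current state $x$, and let $\alpha(s):=W^{-1}\phi(x,s\bar u)$ for $s\in[0,1]$.
\begin{enumerate}[(a)]
\item If $|\alpha(1)|_\infty\le K_j$, apply $\bar u$. Go to 2 if the plan is finished, and repeat 3 otherwise.
\item If $|\alpha(1)|_\infty>K_j$, take the least $s\in[0,1]$ with $|\alpha(s)|_\infty\ge K_j$, and an index $i$ with $|\alpha_i(s)|\ge K_j$. Replace column $i$ of $W$ by $\phi(x,s\bar u)$, apply $s\bar u$, and go to 1.
\end{enumerate}
\end{enumerate}

We call step 3(b) a \emph{probe}. By Cramer's rule, a probe multiplies $|\det W|$ by at least $K_j$, so $W$ remains invertible. As in \cite{depersis,bisoffi}, the vector $\alpha$ expresses a regressor through stored data. The scheme trusts its model only when this expression has moderate coefficients. The next lemma shows that this is justified, and that a probe has a cost independent of $K_j$.

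\begin{lemma}
\label{lem:step}
Consider a run that never stops.
\begin{enumerate}[(i)]
\item In step 3(a), $|x^+-\hat\Theta\phi(x,\bar u)|\le d$.
\item In step 3, $|x|\le jR$ and $|\phi(x,s\bar u)|\le(R+1/R)^j$ for all $s\in[0,1]$.
\item After a probe, $\lceil x^+\rceil_2\le4j^2R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a transition from $x$ to $x^+$ with input $u$. Let $W$ and $\hat\Theta$ have their values before it, and let $\Theta'$ belong to $\mathcal C$ after it. Every column of $(\Theta'-\hat\Theta)W$ has norm at most $2\sigma$. For an initial column of $W$, this follows from $\|\Theta'-\hat\Theta\|\le2j$. Any other column is the regressor of a transition observed before $\hat\Theta$ was chosen, and both models fit that transition within $\sigma$. Consequently,
\begin{equation}
\label{pred}
|x^+-\hat\Theta\phi(x,u)|\le\sigma+2N\sigma\,|W^{-1}\phi(x,u)|_\infty .
\end{equation}
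This gives (i).

By (i), from the start of the current plan up to the current time, the state is a solution of the model $\hat\Theta$ under that plan, with a disturbance bounded by $d$. So \eqref{plan} applies. Continuing this solution for one step with zero disturbance, we also get $|\hat\Theta\phi(x,\bar u)|\le jR$. By Assumption~\ref{ass},
\begin{equation}
\label{convex}
\phi(x,s\bar u)=(1-s)\phi(x,0)+s\phi(x,\bar u),\qquad |\phi(x,0)|\le jR\le(R+1/R)^j,
\end{equation}
which gives (ii).

Consider a probe. If $s=0$, then $|x^+|\le|\Theta'\phi(x,0)|+\sigma\le j^2R+d$. If $s>0$, then $|\alpha(s)|_\infty=K_j$ by continuity, and $|\hat\Theta\phi(x,s\bar u)|\le j^2R$ by \eqref{convex}. Hence \eqref{pred} gives again $|x^+|\le j^2R+d$. Since $jd\le R$, we have $\max\{|x^+|,jd\}\le2j^2R$, and (iii) follows.
\end{proof}

Comparing the growth of the state with that of $\det W$ bounds the number of probes.

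\begin{proposition}
\label{prop}
Consider a run that starts at $x(0)$ and never stops, which is the case if $\Theta\in\mathcal P_j(d)$ and $\|w\|\le\sigma$. With $R_0:=\lceil x(0)\rceil_2$, we have
\begin{equation}
\label{peak}
|x(t)|\le jR_0\,(R_0+1/\sigma)^{1/j}\quad\text{for all }t,
\end{equation}
and $|x(t)|\le2j^2d$ for all sufficiently large $t$.
\end{proposition}

\begin{proof}
Let $Z:=R_0+1/\sigma$. Every radius satisfies $R\ge jd\ge\sigma$, so $Z\ge2$ and $1/R\le1/\sigma$. The completion of a plan replaces $R$ by a radius at most $\max\{R/2,\lceil0\rceil_2\}\le R$. By Lemma~\ref{lem:step}(iii), $R\le(4j^2)^qR_0$ as long as at most $q$ probes have occurred.

By Lemma~\ref{lem:step}(ii), after $q$ probes every column of $W$ has norm at most $((4j^2)^qZ)^j$. Hadamard's inequality gives
\[
K_j^q\,(\sigma/j)^N\le|\det W|\le\bigl((4j^2)^qZ\bigr)^{jN}.
\]
Using \eqref{Kd} and $j/\sigma\le Z^{2j}$, we obtain $(4j^2)^{q(4j-1)}\le Z^3$, and hence
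\[
(4j^2)^q\le Z^{1/j}.
\]
So there are finitely many probes, all radii are at most $R_0Z^{1/j}$, and \eqref{peak} follows from Lemma~\ref{lem:step}(ii). After the last probe every plan is completed. The radius then reaches $\lceil0\rceil_2\le2jd$ in finite time and stays there, which proves the last claim.
\end{proof}

We can now state the first main result.

\begin{theorem}
\label{thm:pos}
Let Assumption~\ref{ass} hold. For each $\eta>0$ there is a controller, depending only on $\phi$ and $\eta$, with the following property. For every plant $\Theta$ that has overshoot exponent $1$ with margin $\varepsilon_0$, there is a constant $c_*$, independent of $\eta$, such that the state is bounded and
\begin{equation}
\label{ult}
\limsup_{t\to\infty}|x(t)|\le c_*\max\{\eta,\|w\|\}
\end{equation}
for all $x(0)\in\real^n$ and all bounded $w$ with $c_*\max\{\eta,\|w\|\}\le\varepsilon_0$.
\end{theorem}

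\begin{proof}
Consider the pairs $(j,\sigma)$ with $j\ge2$ and $\sigma\in\{\eta,2\eta,4\eta,\dots\}$. Only finitely many of them have $j^2d(j,\sigma)$ below any given value, so we can list them in nondecreasing order of this quantity. The controller runs the scheme for the first pair. Whenever a run stops, it applies $u=0$ for one step and starts a run for the next pair.

Let $j_*$ be as in Lemma~\ref{lem:plan}, and set $c_*:=4j_*^2(2NK_{j_*}+1)$. Let $\sigma_*$ be the least listed value of $\sigma$ with $\sigma\ge\|w\|$. Then $\sigma_*\le2\max\{\eta,\|w\|\}$, so that
\[
2j_*^2\,d(j_*,\sigma_*)\le c_*\max\{\eta,\|w\|\}\le\varepsilon_0 .
\]
By Lemma~\ref{lem:plan}, $\Theta\in\mathcal P_{j_*}(d(j_*,\sigma_*))$. Hence a run for $(j_*,\sigma_*)$ cannot stop. After finitely many steps, the controller therefore enters a run that never stops, for a pair $(j,\sigma)$ with $j^2d(j,\sigma)\le j_*^2d(j_*,\sigma_*)$. Proposition~\ref{prop} gives boundedness and \eqref{ult}.
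\end{proof}

In particular, the prior bound on $\|D\|$ used in \cite{bisoffi} is not needed. If the margin is infinite, Theorem~\ref{thm:pos} places no restriction on $\eta$ or $\|w\|$. This is so whenever a quadratic Lyapunov function can be made to decrease globally at a geometric rate, by a feedback of any form.

\begin{corollary}
\label{cor:quad}
Let Assumption~\ref{ass} hold. Suppose that there are $V(x)=x^\top Qx$ with $Q\succ0$, a number $\rho\in(0,1)$ and a map $\kappa$ such that $V(\Theta\phi(x,\kappa(x)))\le\rho^2V(x)$ for all $x$. Then the controller of Theorem~\ref{thm:pos} achieves \eqref{ult} for all initial conditions and all bounded disturbances.
\end{corollary}

\begin{proof}
Under $u=\kappa(x)$ we have $V(x^+)^{1/2}\le\rho V(x)^{1/2}+V(w)^{1/2}$. This gives \eqref{iss} with $\gamma=1$ and $\varepsilon_0=\infty$.
\end{proof}

\section{An example with superlinear overshoot}
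\label{sec:neg}

We now show that Theorem~\ref{thm:pos} fails for each $\gamma>1$. Fix an integer $k\ge7$ with $k/(k-4)\le\gamma$, and set
\[
r:=2^k,\qquad h:=k(r+1),\qquad H:=2k+h,\qquad \mathcal L:=\{2k+1,\dots,H\},\qquad \beta:=\frac1{2k(H+1)}.
\]
Choose an integer $p>H$ so large that
\begin{equation}
\label{mu}
\mu:=\frac{h(k+1)}{p-H}\le\frac{\beta}{2(4k+1)} .
\end{equation}
All these numbers are regarded as functions of $k$.

Let $e_1,\dots,e_r$ and $f_0,\dots,f_p$ be the standard bases of $\real^r$ and $\real^{p+1}$. Let $O$ be the cyclic shift $e_1\mapsto e_2\mapsto\dots\mapsto e_r\mapsto e_1$. The $r\times r$ matrices
\[
J_l:=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(l-1)}\otimes\begin{bmatrix}0&-1\\1&0\end{bmatrix}\otimes I_2^{\otimes(k-l)},\qquad l=1,\dots,k,
\]
are skew-symmetric, anticommute, and satisfy $J_l^2=-I$. Hence, for all real $u_1,\dots,u_k$ and all $v\in\real^r$,
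\begin{equation}
\label{HR}
\Bigl|\Bigl(I+\sum_{l=1}^ku_lJ_l\Bigr)v\Bigr|=\Bigl(1+\sum_{l=1}^ku_l^2\Bigr)^{1/2}|v| .
\end{equation}

The plant has a scalar input $u$. Its state $x$ consists of $a_1,\dots,a_k,b_1,\dots,b_k\in\real^r$ and $z_0,\dots,z_H\in\real^{p+1}$. Omitting the disturbance, which acts on all components, the dynamics are
\begin{subequations}
\label{ex}
\begin{align}
&a_1^+=b_1^+=4O(b_k+uJ_ka_k)+g\,u\,e_1, \label{ex:a}\\
&a_{l+1}^+=a_l,\qquad b_{l+1}^+=b_l+uJ_la_l\qquad(1\le l<k), \label{ex:b}\\
&z_0^+=0,\quad z_1^+=u(f_0+z_0),\quad z_l^+=uz_{l-1}\ \ (1<l\le k),\quad z_l^+=z_{l-1}\ \ (k<l\le H), \label{ex:z}\\
&g:=1+\sum_{l\in\mathcal L}\Bigl(f_0+\sum_{i=1}^p\vartheta_{l,i}f_i\Bigr)^{\!\top}z_l . \label{ex:g}
\end{align}
\end{subequations}
The unknown parameter is $\vartheta=(\vartheta_{l,i})\in[-1,1]^{hp}$. This is a system \eqref{bil} with $m=1$, in which $A$ and $B$ are fixed and $D$ is an affine function of $\vartheta$.

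The idea is the following. A burst of $k$ inputs of size $U$ builds up a gain $g$ of size $U^k$, and inflates the unstable part $(a,b)$ by at most $U^2$, up to a constant. With the model, this gain is then used to cancel $(a,b)$. Without the model, the cancellation is imprecise. The disturbance selects, through $z_0$, which entries of $\vartheta$ enter $g$, and it can keep selecting poorly known ones. By \eqref{HR}, every attempt to learn them inflates $(a,b)$ further.

\subsection{Model-based solution}

\begin{lemma}
\label{lem:mb}
There is $\varepsilon_0>0$ such that, for every $\vartheta\in[-1,1]^{hp}$, the plant \eqref{ex} has overshoot exponent $\gamma$ with margin $\varepsilon_0$. The constants $c$ and $\rho$ do not depend on $\vartheta$.
\end{lemma}

\begin{proof}
Throughout, $\|w\|\le\varepsilon_0\le1$, and $C$ denotes constants that depend only on $k$. Collect all $a_l$ and $b_l$ in a vector $\xi$, and write \eqref{ex:a}--\eqref{ex:b} as
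\[
\xi^+=(F+uG)\xi+g\,u\,E.
\]
We use two properties of these matrices.

First, define the row vector $L$ by $L\xi:=-4e_1^\top Ob_k$. Under $F+EL$, each $b_l$ is multiplied every $k$ steps by $4(I-e_1e_1^\top)O$, whose $r$-th power is zero. The $a_l$ vanish at most $k$ steps after the $b_l$. Hence
\begin{equation}
\label{nil}
(F+EL)^h=0 .
\end{equation}
Second, in at most $k$ steps a pair $(a_l,b_l)$ passes through \eqref{ex:a} at most once. Its value right after this passage has degree at most one in $u$, and the remaining steps raise the degree by at most one. Hence
\begin{equation}
\label{deg2}
\|(F+UG)^t\|\le CU^2\qquad\text{for }U\ge1,\ 0\le t\le k .
\end{equation}

\emph{Small states.} Under $u=L\xi$, the closed loop is the sum of a linear term, a quadratic term and $w$. The linear term is block triangular, and nilpotent by \eqref{nil} and \eqref{ex:z}. It thus has gain at most $1/4$ in some norm. Consequently there is $\varrho\in(0,1]$ such that, if $\varepsilon_0$ is small, $|x(0)|\le\varrho$ implies
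\begin{equation}
\label{local}
|x(t)|\le C2^{-t}|x(0)|+C\|w\|\quad\text{for all }t .
\end{equation}

\emph{Large states.} Given a state $x_0$ with $|x_0|>\varrho$, set $R:=|x_0|/\varrho$ and $U:=(\Lambda R)^{1/(k-4)}$, where $\Lambda\ge1$ is a large constant. Let $X:=U^2(R+U)$. Since $U^k=\Lambda RU^4$ and $U\le\Lambda^{1/3}R$, we have
\begin{equation}
\label{XU}
X/U^k\le2/\Lambda,\qquad X^2/U^k\le4\Lambda^{-1/3}R .
\end{equation}
Apply the following cycle of inputs.
\begin{enumerate}
\item Apply $u=0$ for $H+1$ steps. Afterwards, $|\xi|\le CR$ and $|z_l|\le C\varepsilon_0$ for all $l$.
\item Apply $u=U$ for $k$ steps. These inputs do not yet reach the $z_l$ with $l\in\mathcal L$, so $|g|\le C$, and $|\xi|\le CX$ by \eqref{deg2}. At the end, $|z_k-U^kf_0|\le C\varepsilon_0U^k$, and $|z_l|\le CU^{k-1}$ for $l\ne k$.
\item Apply $u=0$ for $k+1$ steps. The large block moves from $z_k$ to $z_{2k+1}$, and still $|\xi|\le CX$.
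\item Apply $u=L\xi/g$ for $h$ steps, during which the large block traverses $\mathcal L$. Suppose that the earlier inputs of this stage satisfy $|u|\le1$. Then $|\xi|\le CX$, and the other blocks $z_l$ are at most $CU^{k-1}$. For small $\varepsilon_0$ and large $\Lambda$, this gives $g\ge U^k/2$ and, by \eqref{XU}, $|u|\le CX/U^k\le1$. By induction these bounds hold throughout the stage. Since $\xi^+=(F+EL)\xi+uG\xi$ up to the disturbance, \eqref{nil} gives $|\xi|\le CX^2/U^k+C\varepsilon_0$ at its end.
\item Apply $u=0$ for $H+1$ steps. By \eqref{XU}, afterwards $|x|\le C\Lambda^{-1/3}R+C\varepsilon_0$.
\end{enumerate}
Fix $\Lambda$ large and $\varepsilon_0$ small, depending only on $k$, so that the last bound is at most $\varrho R/2=|x_0|/2$. During the cycle, $|x|\le CU^k\le C|x_0|^\gamma$, because $k/(k-4)\le\gamma$ and $R\ge1$.

The controller repeats the cycle until $|x|\le\varrho$ at the start of a cycle, and uses $u=L\xi$ from then on. Each cycle has the same length $\tau$ and at least halves the norm. Together with \eqref{local}, this gives \eqref{iss} with $\rho=2^{-1/\tau}$.
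\end{proof}

\subsection{Comparison with data-based solutions}

Fix an arbitrary controller, a disturbance bound $\varepsilon\in(0,1]$, a radius $R\ge8h^2$, and a half-open cube $\mathcal Q\subset[-1,1]^{hp}$ with side $\delta\le1/(2h)$. All cubes have edges parallel to the axes. For each $\vartheta\in\mathcal Q$ we construct a disturbance, and we show that it destabilizes the loop for most $\vartheta$. To this end, we regard $\vartheta$ as uniformly distributed on $\mathcal Q$.

The construction maintains half-open intervals $\mathcal I_{l,i}\ni\vartheta_{l,i}$, initially the edges of $\mathcal Q$. It also generates indices $i(t)\in\{1,\dots,p\}$, with $i(0)=1$. The quantity
\[
m_i:=\sum_{l\in\mathcal L}\log\bigl(\delta/|\mathcal I_{l,i}|\bigr)
\]
measures what has been revealed about the parameters with index $i$. The initial state has $a_1=b_1=(R/2)e_1$ and $z_0=(\varepsilon/2)f_1$, and all its other blocks are zero. For $l\in\mathcal L$, let
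\[
y_l(t):=u(t)\,u(t-l)\,u(t-l+1)\cdots u(t-l+k-1)\quad\text{if }t\ge l .
\]
If $t<l$, we set $y_l(t):=0$ and omit the corresponding terms below. At time $t$, once $u(t)$ is known, we proceed as follows.
\begin{enumerate}
\item For each $l\in\mathcal L$, split $\mathcal I_{l,i(t-l)}$ into $\max\{1,\lceil h\,|y_l(t)|\,|\mathcal I_{l,i(t-l)}|\rceil\}$ equal pieces. Keep the piece that contains $\vartheta_{l,i(t-l)}$, and call its left endpoint $\bar\vartheta_l(t)$.
\item Among the indices different from $i(t),\dots,i(t-H+1)$, let $i(t+1)$ be the least one that minimizes $m_i$.
\item Let $w(t)$ add $(\varepsilon/2)f_{i(t+1)}$ to $z_0$, add $\omega(t)e_1$ to both $a_1$ and $b_1$, and be zero elsewhere, where
\[
\omega(t):=\frac\varepsilon2\sum_{l\in\mathcal L}y_l(t)\bigl(\bar\vartheta_l(t)-\vartheta_{l,i(t-l)}\bigr).
\]
\end{enumerate}
Then $z_0(t)=(\varepsilon/2)f_{i(t)}$ for all $t$, so \eqref{ex:z}--\eqref{ex:g} give
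\begin{equation}
\label{gu}
g(t)u(t)=u(t)+\sum_{l\in\mathcal L}y_l(t)\Bigl(1+\frac\varepsilon2\,\vartheta_{l,i(t-l)}\Bigr).
\end{equation}
The \emph{history at time $t$} is the list of pieces kept before time $t$. We also set
\[
S(t):=\sum_{t'<t}\log^+|u(t')| .
\]
The next lemma states that the disturbance is admissible and that the parameters in \eqref{gu} remain poorly known.

\begin{lemma}
\label{lem:hide}
The construction has the following properties.
\begin{enumerate}[(i)]
\item $|x(0)|\le R$, $|\omega(t)|\le\varepsilon/2$ and $\|w\|\le\varepsilon$.
\item The history at time $t$ determines the states, inputs and indices up to and including time $t$. Conditionally on it, $\vartheta$ is uniform on the product of the current intervals.
\item Just before it is split at time $t$, the interval $\mathcal I_{l,i(t-l)}$ has length at least $\delta e^{-\mu S(t)}$.
\end{enumerate}
\end{lemma}

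\begin{proof}
The length of the piece kept for $l$, multiplied by $|y_l(t)|$, is at most $1/h$. As $\mathcal L$ has $h$ elements, $|\omega(t)|\le\varepsilon/2$. Hence $|w(t)|^2\le3\varepsilon^2/4$. Also $|x(0)|^2\le R^2/2+1/4$, so (i) holds.

By \eqref{gu}, $g(t)u(t)+\omega(t)$ depends on $\vartheta$ only through the history and the endpoints $\bar\vartheta_l(t)$. By induction on $t$, the history determines the states, inputs and indices, and the set of parameters that produce a given history is exactly the product of the current intervals. This gives (ii).

Since $2h\delta\le1$, the number of pieces in step 1 is at most $\max\{1,|y_l(t)|\}$. For fixed $l$, each input is a factor of $y_l(t)$ for at most $k+1$ values of $t$. So $\sum_im_i\le h(k+1)S(t)$ when $i(t)$ is selected. There are at least $p-H$ candidates, and therefore $m_{i(t)}\le\mu S(t)$ at that moment.

It follows that $|\mathcal I_{l,i(t-l)}|\ge\delta e^{-\mu S(t-l)}$ when $i(t-l)$ is selected. This interval can be split at a time $t'\in\{t-l,\dots,t-1\}$ only if $i(t'-l)=i(t-l)$. Step 2 excludes this, because $1\le t-t'\le H$. As $S$ is nondecreasing, (iii) follows.
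\end{proof}

We now follow the block $a_1$ over consecutive windows of $k$ steps.

\begin{lemma}
\label{lem:div}
There is a constant $C$, depending only on $k$, such that with probability at least $1-CR^{-\beta/4}/(\varepsilon\delta)$ we have $|a_1(\nu k)|\ge2^{\nu-1}R$ for all $\nu\ge0$.
\end{lemma}

\begin{proof}
Let $v_\nu:=a_1(\nu k)=b_1(\nu k)$ and $t_\nu:=\nu k+k-1$. By \eqref{ex:a}--\eqref{ex:b},
\begin{equation}
\label{macro}
v_{\nu+1}=4O\Bigl(I+\sum_{l=1}^ku(\nu k+l-1)J_l\Bigr)v_\nu+\bigl(g(t_\nu)u(t_\nu)+\omega(t_\nu)\bigr)e_1 .
\end{equation}
By \eqref{HR}, the first term has norm $4Y_\nu$, where
\[
Y_\nu:=\Bigl(1+\sum_{l=1}^ku(\nu k+l-1)^2\Bigr)^{1/2}|v_\nu| .
\]
Define
\[
\lambda_\nu:=\log|v_\nu|,\qquad S_\nu:=S(\nu k),\qquad s_\nu:=S_{\nu+1}-S_\nu,\qquad T_\nu:=\sum_{t=\max\{0,\,t_\nu-H\}}^{t_\nu}\log^+|u(t)| .
\]
These quantities satisfy
\begin{equation}
\label{book}
\log Y_\nu\ge\lambda_\nu+\frac{s_\nu}k,\qquad s_\nu\le T_\nu\le S_\nu+s_\nu,\qquad \sum_{\nu'<\nu}T_{\nu'}\le(H+1)S_\nu .
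\end{equation}

Call window $\nu$ \emph{expanding} if $|v_{\nu+1}|\ge2Y_\nu e^{-\beta T_\nu}$. If windows $0,\dots,\nu-1$ are expanding, then \eqref{book} and the definition of $\beta$ give
\begin{equation}
\label{grow}
\lambda_\nu\ge\lambda_0+\nu\log2+\frac{S_\nu}{k}-\beta(H+1)S_\nu=\lambda_0+\nu\log2+\frac{S_\nu}{2k}.
\end{equation}
Here $\lambda_0=\log(R/2)\ge2\log(2h)$. It therefore suffices to bound the probability that some window is not expanding.

Condition on a history at time $t_\nu$ for which all earlier windows are expanding. By Lemma~\ref{lem:hide}(ii), this fixes $v_\nu$ and all inputs up to $u(t_\nu)$, and hence $Y_\nu$, $T_\nu$ and the $y_l(t_\nu)$. There are two cases.

\emph{Case 1: $|y_l(t_\nu)|\le Y_\nu/(2h)$ for all $l\in\mathcal L$.} Since $|v_\nu|\ge2$, we have $|u(t_\nu)|\le Y_\nu/2$ and $|\omega(t_\nu)|\le Y_\nu/2$. By \eqref{gu}, the second term of \eqref{macro} has norm at most $2Y_\nu$. So $|v_{\nu+1}|\ge2Y_\nu$, and the window is expanding.

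\emph{Case 2: $|y_l(t_\nu)|>Y_\nu/(2h)$ for some $l\in\mathcal L$.} The factors of $y_l(t_\nu)$ are inputs at distinct times between $t_\nu-H$ and $t_\nu$. Hence
\begin{equation}
\label{Tlarge}
T_\nu\ge\log|y_l(t_\nu)|\ge\lambda_\nu-\log(2h)\ge\lambda_\nu/2 .
\end{equation}
By \eqref{book}--\eqref{Tlarge},
\[
S(t_\nu)\le S_\nu+s_\nu\le2k\lambda_\nu+T_\nu\le(4k+1)T_\nu .
\]
Lemma~\ref{lem:hide}(iii) and \eqref{mu} then give $|\mathcal I_{l,i(t_\nu-l)}|\ge\delta e^{-\beta T_\nu/2}$.

By \eqref{gu} and \eqref{macro}, $\zeta:=e_1^\top v_{\nu+1}-\omega(t_\nu)$ is an affine function of $\vartheta$, with slope $\varepsilon y_l(t_\nu)/2$ in the coordinate $\vartheta_{l,i(t_\nu-l)}$. By Lemma~\ref{lem:hide}(ii), its conditional density is at most
\begin{equation}
\label{dens}
\frac{4h\,e^{\beta T_\nu/2}}{\varepsilon\delta\,Y_\nu}.
\end{equation}
Moreover, by \eqref{book} and \eqref{grow},
\[
\beta T_\nu\le\frac{S_\nu+s_\nu}{2k}\le\lambda_\nu+\frac{s_\nu}k\le\log Y_\nu,
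\]
so $|\omega(t_\nu)|\le1\le Y_\nu e^{-\beta T_\nu}$. If the window is not expanding, we thus have $|\zeta|\le3Y_\nu e^{-\beta T_\nu}$. By \eqref{dens}, \eqref{Tlarge} and \eqref{grow}, this event has conditional probability at most
\[
\frac{24h}{\varepsilon\delta}\,e^{-\beta T_\nu/2}\le\frac{24h}{\varepsilon\delta}\,e^{-\beta\lambda_\nu/4}\le\frac{24h}{\varepsilon\delta}\,\bigl(2^{\nu-1}R\bigr)^{-\beta/4}.
\]

In both cases, the last expression bounds the probability that $\nu$ is the first window that is not expanding. Summing over $\nu\ge0$ proves the lemma.
\end{proof}

Lemmas~\ref{lem:mb}--\ref{lem:div} combine into the second main result.

\begin{theorem}
\label{thm:neg}
For every $\gamma>1$ there are constants $\varepsilon_0,\beta,C>0$ such that the single-input bilinear plants \eqref{ex}, with $\vartheta\in[-1,1]^{hp}$, have the following properties.
\begin{enumerate}[(i)]
\item Each of them has overshoot exponent $\gamma$ with margin $\varepsilon_0$.
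\item Take any $\varepsilon\in(0,1]$, any $R>0$, any cube $\mathcal Q\subset[-1,1]^{hp}$ with side $\delta>0$, and any controller, which may depend on $\varepsilon$, $R$ and $\mathcal Q$. The parameters $\vartheta\in\mathcal Q$ for which all solutions with $|x(0)|\le R$ and $\|w\|\le\varepsilon$ are bounded lie in a set of Lebesgue measure at most
\[
\frac{C}{\varepsilon\delta R^{\beta/4}}\operatorname{vol}(\mathcal Q).
\]
\end{enumerate}
In particular, for every controller and every $\varepsilon>0$, almost every plant \eqref{ex} has an unbounded closed-loop solution with $\|w\|\le\varepsilon$.
\end{theorem}

\begin{proof}
Item (i) is Lemma~\ref{lem:mb}. For (ii) with $R\ge8h^2$, divide $\mathcal Q$, up to a null set, into half-open cubes with side $\delta/(4h)\le1/(2h)$, and apply Lemmas~\ref{lem:hide}(i) and~\ref{lem:div} to each of them. For $R<8h^2$ the bound is trivial once $C$ is large enough. The last statement follows by letting $R\to\infty$.
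\end{proof}

Theorem~\ref{thm:neg} also limits every design that starts from an offline experiment.

\begin{corollary}
\label{cor:offline}
Let $\varepsilon\in(0,1]$, and let finitely many transitions of a plant \eqref{ex} be recorded under disturbances of norm strictly less than $\varepsilon$. Call a parameter consistent if it explains these data with disturbances bounded by $\varepsilon$. There is a finite $R$ such that no controller keeps the state bounded for all consistent $\vartheta\in[-1,1]^{hp}$, all $|x(0)|\le R$ and all $\|w\|\le\varepsilon$.
\end{corollary}

\begin{proof}
By continuity, the consistent parameters contain a cube with some side $\delta>0$. Take $R>(C/(\varepsilon\delta))^{4/\beta}$ in Theorem~\ref{thm:neg}(ii).
\end{proof}

\subsection{Discussion}

Theorems~\ref{thm:pos} and~\ref{thm:neg} answer Problem~\ref{prob}: taken over all dimensions, the only admissible value is $\gamma=1$. The two proofs weigh the same two quantities. For $\gamma=1$, each probe costs a fixed factor in the state and yields a much larger factor in precision. In \eqref{ex}, improving the precision of the selected parameters by a given factor costs a large power of that factor in the state, as Lemma~\ref{lem:hide}(iii) and \eqref{grow} show.

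For the plants \eqref{ex}, the bounded basin is thus not a consequence of linear feedback, quadratic Lyapunov functions or the offline use of data. It persists for all controllers and all positive disturbance bounds, and by Remark~\ref{rem:noisefree} it disappears when the bound is zero.

The results have some limitations. The constant $K_j$ in \eqref{Kd} is exponential in $N$, and we give no efficient procedure for choosing a model in $\mathcal C$ or its plans. The dimension of \eqref{ex} grows exponentially in $1/(\gamma-1)$, and the disturbance in Theorem~\ref{thm:neg} is a worst-case one.

\section{Conclusions}

We compared data-based and model-based global stabilization of bilinear systems under bounded disturbances. Exponential stabilizability with linear overshoot, robust to small disturbances, always carries over to a controller that does not know the plant, in the practical sense of Theorem~\ref{thm:pos}. For each overshoot exponent above one, there are plants for which it does not.

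Open questions are the critical exponent in a fixed dimension, the case of random disturbances, and tractable versions of the scheme of Section~\ref{sec:pos} for classes of plants with a convex model-based design.

\end{document}
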